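# Optimal Selection of Solutions of Smooth Nonlinear $P_*$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized central path of Zhao and Li can be steered toward different solutions of a $P_*$ complementarity problem. The solution set of a nonlinear $P_*(\kappa)$ problem need not be convex, and we determine how well a solution can be selected from it. We assume that the mapping and its Jacobian are Lipschitz, accept outputs with residual $\varepsilon$, and compare them with the exact solutions in the unit cube. Running time is measured in terms of the dimension, a bound on the data, and $1/\varepsilon$. In this setting the least 2-norm can be approximated in polynomial time within the factor $(2+\kappa)/(2\sqrt{1+\kappa})$. Attaining any smaller factor is NP-hard and needs exponentially many evaluations of the mapping. We also find the exact threshold for the $q$-norm for every rational $q\ge1$, and matching algorithmic and NP-hardness bounds for every Lipschitz function of the empirical distribution of the coordinates. For Lipschitz criteria without symmetry, we characterize the number of evaluations needed, up to a polynomial and a fixed additive error in the criterion.

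**Key words.** Nonlinear complementarity problems, $P_*$-mappings, regularized central path, least-norm solution, expectiles, hardness of approximation.

## 1. Introduction

Given $f:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for a point of the set
$$S=\{x:\ x\ge0,\ f(x)\ge0,\ x^Tf(x)=0\}.$$
Fix a rational $\kappa\ge0$, and put
$$K=1+\kappa,\qquad \phi(t)=\max\{t,Kt\}=\max_{1\le d\le K}dt .$$
The mapping $f$ is a $P_*(\kappa)$-mapping if
$$\sum_{i=1}^n\phi\big((x_i-z_i)(f_i(x)-f_i(z))\big)\ge0\quad\text{for all }x,z\in R^n. \tag{1}$$
This is the normalization of [20]; in [13] the constant $K$ is written as $1+4\kappa$. The case $\kappa=0$ is monotonicity.

When there are many solutions, one usually wants a particular one, such as the solution of least norm. For monotone problems this is well understood. The set $S$ is convex, Tikhonov regularization converges to its least 2-norm element [8], and a convex criterion can be minimized over $S$ at polynomial rates for both suboptimality and infeasibility [12]. The set $S$ is also convex for affine $P_*$-mappings [6].

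For nonlinear $P_*$-mappings convexity fails. For example, if $h$ is a scalar function with $1\le h'\le K$, then $f(x)=(h(x_1)-x_2)(1,-1)^T$ satisfies (1), and its zeros form the graph of $h$. Complexity results for this class, such as [11], concern the computation of some solution.

Zhao and Li [19, 20] approached selection through the regularized central path
$$x>0,\quad y=(1-\theta)(f(x)+\theta^px)+\theta b>0,\quad Xy=\theta a. \tag{2}$$
For $p<1$, they showed that their algorithm approaches *scaled least 2-norm solutions*. These satisfy a weighted form of the optimality condition for the least norm, in which one weight equals $1+\kappa n$ [20, Theorem 3.3]. Two questions remain. How good is the solution selected by regularization? Can any efficient method select a better one, for the 2-norm or for another criterion?

We answer both questions for smooth mappings, in the sense of Condition 2.1 below. Outputs are allowed a residual $\varepsilon$ and are compared with the exact solutions in $[0,1]^n$. Polynomial time allows polynomial dependence on $1/\varepsilon$. Define $\rho_1=K$ and
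$$\rho_q=\max_{0\le s\le1}\frac{(1-s+sK^{q'})^{1/q'}}{1-s+sK}\quad\Big(q>1,\ \frac1q+\frac1{q'}=1\Big),\qquad\text{so that}\quad\rho_2=\frac{K+1}{2\sqrt K}. \tag{3}$$
Our results are as follows.

* For every rational $q\ge1$, the least $q$-norm can be approximated within $\rho_q$ in polynomial time (Corollary 3.1). Every smaller factor is NP-hard to attain (Corollary 4.1) and requires $e^{\Omega(n)}$ evaluations of $f$ (Corollary 5.1). Accumulation points of (2) with $p<1$ are within the factor $\rho_2$ (Theorem 2.1), so no polynomial method has a better guarantee than that path.
* For every Lipschitz function $J$ of the empirical distribution of the coordinates, an explicit envelope $J_\kappa$ gives the best polynomial-time guarantee, unless P = NP (Theorem 3.2 and Corollary 4.1).
* For an arbitrary target set in the unit cube, a geometric condition describes what can be selected with a given number of evaluations, up to a polynomial and a fixed error (Theorem 5.1).

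The upper bounds rest on a substitute for convexity. Given a probability law for each coordinate, we follow one suitably regularized path. It yields either an approximate solution whose coordinates lie between two *expectiles* of these laws, or a linear inequality that separates the laws from all solutions in the cube. The lower bounds show that this use of expectiles cannot be improved.

Several ingredients are known. Expectiles are due to Newey and Powell [16], and their basic properties are in [2]. The number $\rho_2$ is the constant of the Kantorovich inequality. Ma, Végh and Vladu [15] found that it gives the largest norm of the scaled resolvents of a $P_*$-matrix, and Theorem 2.1 is a nonlinear relative of their bound. Alternating between rounding and cutting goes back to [4], and E.-Nagy and Végh [7] use an interior-point method to generate cuts for a different purpose. Our reduction encodes labels by linear forms on a product space, as in [9]. Our oracle bound hides a spike on a ball, as in [3]. The closest result in spirit is that of Paccagnan and Gairing [17], who show that taxes attain the optimal approximation ratio in congestion games. We know of no earlier approximation threshold for selecting a solution of a $P_*$ problem.

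Section 2 presents the path-following procedure, and Section 3 builds the selection algorithm on it. Section 4 proves NP-hardness. Section 5 treats criteria without symmetry, and Section 6 contains final remarks.

*Notation.* We write $\|\cdot\|$ for the 2-norm, $e$ for the vector of ones, $E$ for the identity matrix, $X=\mathrm{diag}(x)$, and $t_+=\max\{t,0\}$. We put $S_1=S\cap[0,1]^n$. An *$\varepsilon$-solution* is a point $x\ge0$ whose residual $\|\min\{x,f(x)\}\|$ is at most $\varepsilon$. The set of probability laws on $[0,1]$ is $\mathcal P$, and $\nu_x$ is the law of $x_i$ for a uniformly random index $i$. The Wasserstein distance $W(\nu,\nu')$ is the minimum of $\mathbb E|Z-Z'|$ over all couplings of $\nu$ and $\nu'$. The function $\chi$ equals $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. We often use that $\phi$ is increasing, subadditive, positively homogeneous and $K$-Lipschitz.

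## 2. A path-following procedure

We begin with the inequality that relates a regularized point to the solutions.

**Lemma 2.1.** *Let $f$ be a $P_*(\kappa)$-mapping and $z\in S$. Suppose that $x,y\ge0$ and $y=f(x)+\mu r+g$, where $\mu>0$ and $r,g\in R^n$. Then*
$$\sum_i\phi\big(r_i(z_i-x_i)\big)\ge-\frac K\mu\big(x^Ty+\|g\|\,\|x-z\|\big).$$

*Proof.* Since $(x_i-z_i)(y_i-f_i(z))\le x_iy_i$, we have
$$(x_i-z_i)(f_i(x)-f_i(z))\le\mu r_i(z_i-x_i)+x_iy_i+|g_i||x_i-z_i|.$$
Apply $\phi$, sum over $i$, and use (1). □

The next result covers the path (2). It also covers the iterates of the algorithm in [20] whenever their parameters $\theta_k$ tend to zero.

**Theorem 2.1.** *Let $f$ be a continuous $P_*(\kappa)$-mapping with $S\ne\emptyset$, and let $0<p<1$. Suppose that $x^k,y^k\ge0$, $\theta_k\downarrow0$, and*
$$X^ky^k=O(\theta_k),\qquad y^k-(1-\theta_k)(f(x^k)+\theta_k^px^k)=O(\theta_k).$$
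*Then $\{x^k\}$ is bounded. Each accumulation point $\hat x$ belongs to $S$ and satisfies $\|\hat x\|\le\rho_2\min_{z\in S}\|z\|$.*

*Proof.* For $1\le d\le K$, the quadratic form $\frac{K+1}4s^2-dst+(d-\frac K{K+1})t^2$ has discriminant $(d-1)(d-K)\le0$. It is therefore nonnegative, which gives
$$\phi(t(s-t))\le\frac K{K+1}\big(\rho_2^2s^2-t^2\big). \tag{4}$$
Apply Lemma 2.1 with $x=r=x^k$, $y=y^k/(1-\theta_k)$ and $\mu=\theta_k^p$. By (4), for each $z\in S$,
$$\|x^k\|^2\le\rho_2^2\|z\|^2+O(\theta_k^{1-p})(1+\|x^k\|).$$
This proves boundedness and the estimate. By continuity, $\hat x\in S$. □

For complexity statements we use the following assumption.

**Condition 2.1.** *The mapping $f$ is a differentiable $P_*(\kappa)$-mapping. An integer $L\ge1$ is given such that $\|f(0)\|\le L$ and both $f$ and $\nabla f$ are $L$-Lipschitz.*

Tolerances $\varepsilon$ lie in $(0,1]$. *Polynomial time* means time polynomial in $n$, $L$, $1/\varepsilon$ and the length of the remaining input, given routines that evaluate $f$ and $\nabla f$ to a prescribed number of digits in polynomial time. The unit cube is a normalization: solutions in $[0,R]^n$ are handled by passing to $f(Rx)$, at a cost polynomial in $R$.

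We now replace the term $x$ in (2) by a separable regularizer $r(x)=(r_i(x_i))_i$. We require, for some $\sigma\in(0,1]$, that
$$\sigma\le r_i'\le2,\qquad r_i'\text{ is 1-Lipschitz},\qquad|r_i(0)|\le1. \tag{5}$$
Let $\mu,\tau\in(0,1]$ and $\tau'=\tau/(2n)$. As in [5], put $\psi(t)=(t+\sqrt{t^2+4\tau'})/2$, applied to vectors componentwise. Then
$$\psi>0,\quad\psi(t)\psi(-t)=\tau',\quad\psi(t)-\psi(-t)=t,\quad0<\psi'<1,\quad|\psi''|\le1/\tau'.$$
Define
$$G(w)=f(\psi(w))+\mu r(\psi(w))-\psi(-w).$$

**Algorithm 2.1.**

*Step 1.* Set $w^0=0$ and
$$\Gamma=1+\frac{(L+3)K}{\mu\sigma},\quad\Lambda=\frac{2(L+3)}{\tau'},\quad\eta=\min\Big\{\frac\tau2,\frac1{4\Lambda\Gamma^2}\Big\},\quad N=\Big\lceil\frac{2L+3+n}\eta\Big\rceil .$$

*Step 2.* For $k=0,\dots,N-1$, set
$$w^{k+1}=w^k-\nabla G(w^k)^{-1}\Big[G(w^k)-\Big(1-\frac{k+1}N\Big)G(0)\Big].$$

*Step 3.* Return $x=\psi(w^N)$ and $y=\psi(-w^N)$.

**Lemma 2.2.** *Under Condition 2.1 and (5), Algorithm 2.1 runs in time polynomial in $n,L,1/\mu,1/\sigma,1/\tau$, and its output satisfies*
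$$x,y>0,\qquad x^Ty\le\tau,\qquad\|y-f(x)-\mu r(x)\|\le\tau. \tag{6}$$

*Proof.* With $D=\mathrm{diag}(\psi'(w_i))$, we have $\nabla G=(\nabla f+\mu\nabla r-E)D+E$. Hence $\nabla G$ is $\Lambda$-Lipschitz.

Suppose that $\nabla G\,d=v$, and put $u=Dd$. Since $u_i(d_i-u_i)\ge0$,
$$u_i(\nabla f\,u)_i\le u_iv_i-\mu\sigma u_i^2.$$
Taking difference quotients in (1) gives $\sum_i\phi(u_i(\nabla f\,u)_i)\ge0$. Therefore $\mu\sigma\|u\|^2\le K\|u\|\|v\|$, and
$$\|d\|\le\|v\|+(L+3)\|u\|\le\Gamma\|v\|.$$
Thus $\|\nabla G^{-1}\|\le\Gamma$ everywhere.

We claim that $\|G(w^k)-(1-k/N)G(0)\|\le\eta$ for all $k$. This is clear for $k=0$. Suppose it holds for $k$. Since $\|G(0)\|\le2L+3+n$, the bracket in Step 2 has norm at most $2\eta$. The error after the Newton step is then at most $\frac\Lambda2(2\Gamma\eta)^2\le\eta/2$. This proves the claim, and $k=N$ gives (6) with $\tau/2$ in place of $\tau$.

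The iterates, the Jacobians and their inverses are polynomially bounded. The unused margins $\eta/2$ and $\tau/2$ therefore allow all quantities to be rounded to inverse polynomial accuracy. □

## 3. The selection algorithm and properties of its output

Let $Z$ have law $\nu\in\mathcal P$. Define
$$I(\nu)=\{t:\ \mathbb E\phi(Z-t)\ge0,\ \ \mathbb E\phi(t-Z)\ge0\}.$$
This is the interval between the expectiles of levels $1/(K+1)$ and $K/(K+1)$. For $\kappa=0$ it consists of the mean alone. A *hinge at $\xi$* is a function
$$h(t)=\alpha(t-\xi)_+-\beta(\xi-t)_+,\qquad\alpha,\beta\in[1,K].$$

**Lemma 3.1.** *The set $I(\nu)$ is an interval $[\nu^-,\nu^+]\subseteq[0,1]$ containing $\mathbb EZ$, and the following hold.*

*(i) $\mathbb E\phi(Z-t)\le\nu^+-t$ for $t\ge\nu^+$, and $\mathbb E\phi(t-Z)\le t-\nu^-$ for $t\le\nu^-$.*

*(ii) $\xi\in I(\nu)$ if and only if $\mathbb Eh(Z)=0$ for some hinge $h$ at $\xi$.*

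*(iii) The endpoints $\nu^\pm$ are $K$-Lipschitz functions of $\nu$ with respect to $W$.*

*(iv) $\nu^-\ge\mathbb EZ/K$, and $\nu^+\le\rho_q(\mathbb EZ^q)^{1/q}$ for $q\ge1$.*

*(v) If $\rho<\rho_q$, there are a law $\nu$ with at most two atoms and a point $\xi\in I(\nu)$ such that $\xi>\rho(\mathbb EZ^q)^{1/q}$.*

*Proof.* The function $t\mapsto\mathbb E\phi(Z-t)$ is continuous and has slope at most $-1$. It is nonnegative at $\mathbb EZ$ and nonpositive at $1$. Let $\nu^+$ be its zero, and define $\nu^-$ symmetrically. This gives the first assertion and (i). Replacing $\nu$ by $\nu'$ changes the function by at most $KW(\nu,\nu')$, which gives (iii).

Put $A=\mathbb E(Z-\xi)_+$ and $B=\mathbb E(\xi-Z)_+$. Then $\xi\in I(\nu)$ means that $KA\ge B$ and $KB\ge A$. This is equivalent to $\alpha A=\beta B$ for some $\alpha,\beta\in[1,K]$, which proves (ii). If $A$ and $B$ are rational, then $\alpha$ and $\beta$ can be taken rational.

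Each endpoint has the form $\mathbb E[DZ]/\mathbb ED$ for a random variable $D$ with values in $\{1,K\}$. The first bound in (iv) is then immediate, and the second is Hölder's inequality.

Conversely, every such quotient lies in $I(\nu)$, because $\phi(t)\ge Dt$. For $q>1$, let $\Pr(D=K)$ be a maximizer in (3), and take $Z=(D/K)^{q'-1}$. Hölder's inequality is then an equality. For $q=1$, let $Z$ be the indicator of $\{D=K\}$, and let the probability of this event tend to zero. This proves (v). □

The next lemma is the main tool for all our upper bounds.

**Lemma 3.2.** *Assume Condition 2.1, and let $\gamma=\varepsilon/(4n(L+1))$. Let $\nu_1,\dots,\nu_n\in\mathcal P$ have finite support. One run of Algorithm 2.1, with polynomially many steps, produces one of the following:*

*(a) an $\varepsilon$-solution in $I(\nu_1)\times\dots\times I(\nu_n)$;*

*(b) convex $K$-Lipschitz functions $c_1,\dots,c_n$ such that*
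$$\sum_ic_i(z_i)\ge\gamma+\sum_i\int c_i\,d\nu_i\quad\text{for all }z\in S_1. \tag{7}$$

*Proof.* Put
$$\Delta=2\gamma,\qquad\sigma=\frac{\Delta^3}{8nK^2},\qquad\mu=\frac{\varepsilon^2}{100n},\qquad\tau=\frac{\mu\sigma}{2K}.$$
The functions
$$r_i(t)=\sigma t+\chi(t-\nu_i^+)-\chi(\nu_i^--t)$$
satisfy (5). Compute $(x,y)$ as in (6). Write $s_i=r_i(x_i)-\sigma x_i$ and $d_i=\mathrm{dist}(x_i,I(\nu_i))$, so that $|s_i|=\chi(d_i)$.

*Case 1: $\max_id_i\le\Delta$.* Then $|r_i(x_i)|\le3$, and
$$\|\min\{x,f(x)\}\|\le\|\min\{x,y\}\|+\|y-f(x)\|\le\sqrt\tau+\tau+3\mu\sqrt n\le\varepsilon/2 .$$
The residual is $(L+1)$-Lipschitz. Projecting $x$ onto the box in (a) increases it by at most $(L+1)\sqrt n\Delta\le\varepsilon/2$. This gives (a).

*Case 2: $\max_id_i>\Delta$.* Then $\|s\|_\infty\ge\Delta^2/2$. Define
$$c_i(t)=\phi\big(s_i(t-x_i)\big)/\|s\|_\infty .$$
These functions are convex and $K$-Lipschitz. By Lemma 3.1(i),
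$$\sum_i\int c_i\,d\nu_i\le-\sum_i|s_i|d_i/\|s\|_\infty\le-\Delta. \tag{8}$$
Let $z\in S_1$. Since $0\le z_i\le1$,
$$\phi(x_i(z_i-x_i))\le K|z_i-x_i|-(z_i-x_i)^2\le\tfrac12K^2-\tfrac12(z_i-x_i)^2.$$
Lemma 2.1 and the subadditivity of $\phi$ now give
$$\sum_i\phi(s_i(z_i-x_i))\ge-\frac\sigma2\big(1+\|x-z\|\big)-\frac\sigma2\big(nK^2-\|x-z\|^2\big)\ge-2nK^2\sigma .$$
Hence $\sum_ic_i(z_i)\ge-4nK^2\sigma/\Delta^2=-\Delta/2$. Together with (8), this proves (7). □

**Remark 3.1.** If the $\nu_i$ are the marginals of a finitely supported law on $S_1$, then (7) is impossible. Letting $\varepsilon\to0$ shows that the box in (a) meets $S$. For $\kappa=0$ this is the convexity of $S_1$.

Fix an integer $m\ge1$. A *profile* is a matrix $\pi\in R^{n\times(m+1)}$ whose rows $\pi_i$ are probability laws on $\{0,1/m,\dots,1\}$. Its *mean* is the vector of the means of its rows. For $z\in[0,1]^n$, let $\pi(z)$ be the profile with mean $z$ whose $i$th row is supported on two adjacent grid points enclosing $z_i$.

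Let $\mathcal M$ be a nonempty polytope of profiles. We assume that it is given by rational linear inequalities, possibly with auxiliary variables.

**Algorithm 3.1.**

*Step 1.* Choose $\pi^0\in\mathcal M$. Set $\Theta=n(m+1)K^2$ and $k=0$.

*Step 2.* Apply Lemma 3.2 to the rows of $\pi^k$. In case (a), return $\pi^k$ and the point found.

*Step 3.* Otherwise set $C_{ij}=c_i(j/m)-c_i(0)$. Let $\pi^{k+1}$ be the Euclidean projection of $\pi^k+(\gamma/\Theta)C$ onto $\mathcal M$.

*Step 4.* Increase $k$ by one. If $k>4n\Theta/\gamma^2$, report failure. Otherwise go to Step 2.

**Theorem 3.1.** *Under Condition 2.1, Algorithm 3.1 runs in polynomial time, with polynomial dependence on $m$. If some profile in $\mathcal M$ has its mean in $S$, the algorithm returns a profile $\pi\in\mathcal M$ and an $\varepsilon$-solution $x$ such that $x_i\in I(\pi_i)$ for every $i$.*

*Proof.* Let $\pi^*\in\mathcal M$ have mean $z\in S$; then $z\in S_1$. In Step 3, Jensen's inequality and (7) give $\langle C,\pi^*-\pi^k\rangle\ge\gamma$. In the Frobenius norm we have $\|C\|^2\le\Theta$, so
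$$\|\pi^{k+1}-\pi^*\|^2\le\|\pi^k-\pi^*\|^2-\gamma^2/\Theta .$$
Since $\|\pi^0-\pi^*\|^2\le2n$, failure cannot occur.

Each projection is a convex quadratic program and is solvable in polynomial time [14]. To control the number of digits, round the point to inverse polynomial accuracy before projecting it. This retains half of the decrease above, which suffices for the limit in Step 4. □

**Corollary 3.1.** *Assume Condition 2.1 and $S_1\neq\emptyset$.*

*(i) Given a rational polytope $A\subseteq[0,1]^n$ that meets $S$, one can find in polynomial time a point $a\in A$ and an $\varepsilon$-solution $x$ with $a/K\le x\le Ka$.*

*(ii) For each fixed rational $q\ge1$, one can find in polynomial time an $\varepsilon$-solution $x$ with*
$$\|x\|_q\le\rho_q\min_{z\in S_1}\|z\|_q+\varepsilon .$$

*Proof.* For (i), take $m=1$, let $\mathcal M$ consist of the profiles with mean in $A$, and use Lemma 3.1(iv).

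For (ii), take $m=\lceil n(q+2)(K/\varepsilon)^q\rceil$ and $w_j=\lceil m(j/m)^q\rceil/m$. For each $t\in\{0,1/m,\dots,n\}$, run Algorithm 3.1 on
$$\mathcal M_t=\Big\{\pi:\ \sum_{i,j}\pi_{ij}w_j\le t\Big\}.$$
Return the point found for the least successful $t$. If $z\in S_1$, then $\pi(z)\in\mathcal M_t$ for some $t\le\|z\|_q^q+n(q+2)/m$. By Lemma 3.1(iv),
$$\|x\|_q^q\le\rho_q^q\big(\|z\|_q^q+(\varepsilon/K)^q\big).$$
Since $\rho_q\le K$, the assertion follows. □

We turn to criteria of the form $J(\nu_x)$, where $J:\mathcal P\to R$ is 1-Lipschitz with respect to $W$. Neither convexity nor monotonicity of $J$ is assumed.

**Definition 3.1.** *For $\lambda,\nu\in\mathcal P$, write $\lambda\preceq\nu$ if there are random variables $Y$ and $Z$ with laws $\lambda$ and $\nu$ such that, almost surely,*
$$\mathbb E[\phi(Z-Y)\mid Y]\ge0\quad\text{and}\quad\mathbb E[\phi(Y-Z)\mid Y]\ge0 .$$
*The $\kappa$-envelope of $J$ is $J_\kappa(\nu)=\sup\{J(\lambda):\lambda\preceq\nu\}$.*

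For $\kappa=0$ the condition reads $\mathbb E[Z\mid Y]=Y$, so $\preceq$ is the convex order.

**Theorem 3.2.** *Fix a 1-Lipschitz $J$ and $\delta>0$. Under Condition 2.1 and $S_1\ne\emptyset$, one can find in polynomial time an $\varepsilon$-solution $x\in[0,1]^n$ such that*
$$J(\nu_x)\le J_\kappa(\nu)+KW(\nu,\nu_z)+\delta\quad\text{for all }\nu\in\mathcal P,\ z\in S_1 .$$
*In particular, $J(\nu_x)\le\inf_{z\in S_1}J_\kappa(\nu_z)+\delta$.*

*Proof.* Take $m=\lceil6K/\delta\rceil$, and let $\bar\pi$ denote the average of the rows of $\pi$. Fix a finite set of rational laws that is $1/m$-dense among the laws on the grid. For each member $\nu^0$ of this set, run Algorithm 3.1 on the polytope $\{\pi:W(\bar\pi,\nu^0)\le1/m\}$.

Let $z\in S_1$ and $\nu\in\mathcal P$. One of these polytopes contains $\pi(z)$. The corresponding run returns a pair $(\pi,x)$ with $W(\bar\pi,\nu_z)\le3/m$. Put $\omega=W(\nu,\nu_z)+3/m$.

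Choose $i$ uniformly, and draw $Z'$ from $\pi_i$. Couple $Z'$ with a variable $Z$ of law $\nu$ so that $\mathbb E|Z-Z'|\le\omega$. Let $\nu_i$ be the law of $Z$ given $i$. The average of $W(\pi_i,\nu_i)$ is at most $\omega$. By Lemma 3.1(iii), there are points $x_i'\in I(\nu_i)$ with $\frac1n\sum_i|x_i-x_i'|\le K\omega$.

For $Y=x_i'$, the inequalities of Definition 3.1 hold conditionally on $i$, and hence conditionally on $Y$. Thus $\nu_{x'}\preceq\nu$, and
$$J(\nu_x)\le J_\kappa(\nu)+KW(\nu,\nu_z)+\delta/2 .$$
Finally, $J$ can be evaluated within $\delta/4$ from a fixed finite table, because $\mathcal P$ is compact. Returning the output with the least tabulated value loses at most another $\delta/2$. □

## 4. NP-hardness of better selection

The hard instances are monotone mappings composed with coordinatewise changes of variables.

**Lemma 4.1.** *Let $g:R^n\to R^n$ be monotone, let $h(x)=(h_i(x_i))_i$ with $1\le h_i'\le K$, and let $f=g\circ h$. Then $f$ is a $P_*(\kappa)$-mapping. If $x$ is an $\varepsilon$-solution and $x^\circ\ge0$, then*
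$$(h(x)-h(x^\circ))^Tf(x)\le\varepsilon\|h(x)-h(x^\circ)\|+K\varepsilon\|f(x)\|. \tag{9}$$

*Proof.* We have $h_i(x_i)-h_i(z_i)=d_i(x_i-z_i)$ with $d_i\in[1,K]$. So the sum in (1) is at least $(h(x)-h(z))^T(f(x)-f(z))$, which is nonnegative.

Let $v=\min\{x,f(x)\}$. If $v_i=f_i(x)$, the $i$th term on the left of (9) is at most $|h_i(x_i)-h_i(x_i^\circ)||v_i|$. Otherwise $f_i(x)>v_i=x_i\ge0$, and the term is at most $(h_i(x_i)-h_i(0))f_i(x)\le Kv_if_i(x)$. Summing and using the Cauchy–Schwarz inequality gives (9). □

For a hinge $h$ at $\xi$ and $\eta>0$, define its smoothing by
$$h^\eta(t)=\beta(t-\xi)+(\alpha-\beta)\,\eta\,\chi((t-\xi)/\eta).$$
Then
$$h^\eta(\xi)=0,\quad1\le(h^\eta)'\le K,\quad|h^\eta-h|\le K\eta,\quad(h^\eta)'\text{ is }(K/\eta)\text{-Lipschitz}. \tag{10}$$

An instance of *label cover* consists of a bipartite graph with sides $U,V$ and no isolated vertices, together with a map $p_{uv}:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge $uv$. A labeling of the vertices satisfies $uv$ if $p_{uv}$ sends the label of $v\in V$ to the label of $u\in U$.

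**Theorem 4.1.** [1, 18] *For each $s>0$ there is an $R$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges (yes-instances) from instances in which no labeling satisfies more than a fraction $s$ of the edges (no-instances).*

**Theorem 4.2.** *Fix $\lambda\preceq\nu$ and $\delta>0$. For a suitable $s$, there is a polynomial-time reduction from the problem of Theorem 4.1 to pairs $(f,\varepsilon)$ with the following properties. The mapping $f$ is piecewise quadratic with explicit rational data and satisfies Condition 2.1. The numbers $L$ and $1/\varepsilon$ are polynomially bounded in $n$, and $\emptyset\ne S\subseteq[0,1]^n$. Moreover:*

*(a) for a yes-instance, some $z\in S$ has $W(\nu_z,\nu)\le\delta$;*

*(b) for a no-instance, every $\varepsilon$-solution $x$ has $W(\nu_x,\lambda)\le\delta$.*

*Proof.* Fix a positive rational $\eta\le\min\{1,\delta\}/(8K)$, and let $s=\eta^2$.

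*Finite data.* We first find rational numbers $\xi_\ell,\zeta_\ell(1),\dots,\zeta_\ell(N)\in[0,1]$, for $\ell=1,\dots,k$, with the following properties. If $\nu_\ell$ is the empirical law of $\zeta_\ell(1),\dots,\zeta_\ell(N)$, then
$$\xi_\ell\in I(\nu_\ell),\qquad W(\nu_{(\xi_1,\dots,\xi_k)},\lambda)\le\eta,\qquad W\Big(\frac1k\sum_\ell\nu_\ell,\ \nu\Big)\le\eta. \tag{11}$$
Take $(Y,Z)$ from Definition 3.1. Sample the $\xi_\ell$ independently from $\lambda$, and let $\nu_\ell$ be the law of $Z$ given $Y=\xi_\ell$. By the law of large numbers, some sample satisfies (11) with $\eta/2$ in place of $\eta$. Now approximate each $\nu_\ell$ by the empirical law of $N$ rational points. The new intervals have rational endpoints. By Lemma 3.1(iii), each $\xi_\ell$ can be moved slightly to a rational point of its new interval. This gives (11).

By Lemma 3.1(ii), there is a hinge at $\xi_\ell$ with rational slopes and with mean zero under $\nu_\ell$. Smooth it as in (10), and subtract the mean of the smoothed function. The resulting function $h_\ell$ satisfies
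$$\sum_{j=1}^Nh_\ell(\zeta_\ell(j))=0,\qquad|h_\ell(\xi_\ell)|\le K\eta. \tag{12}$$
In particular, $h_\ell$ has a zero in $[0,1]$, and $|h_\ell|\le K$ there. None of these data depends on the label cover instance.

*The mapping.* The vector $x$ has two kinds of coordinates.

* The *auxiliary* coordinates are $a_v(j)$ for $v\in V$, $0\le j\le R$, and $b_u(j)$ for $u\in U$, $1\le j\le R$.
* For each edge $uv$, each $\ell$, and each $\omega\in\{1,\dots,N\}^R$, there are $\lceil(2R+1)/\eta\rceil$ *main* coordinates of type $(uv,\ell,\omega)$.

The auxiliary coordinates make up a fraction at most $\eta$ of all coordinates. Let $h$ act as the identity on them, and as $h_\ell$ on the main coordinates of type $(uv,\ell,\omega)$. For $t=h(x)$, consider the linear equations
$$\sum_{j=0}^Ra_v(j)=1,\qquad b_u(j')=\sum_{j\ge1:\ p_{uv}(j)=j'}a_v(j),\qquad t_i=\sum_{j=1}^Ra_v(j)\,h_\ell(\zeta_\ell(\omega_j)). \tag{13}$$
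The first is imposed for each $v$, the second for each edge $uv$ and label $j'$, and the third for each main coordinate $i$ of type $(uv,\ell,\omega)$. Write (13) as $Bt=d$, and set
$$f(x)=B^T(Bh(x)-d).$$
By Lemma 4.1 and (10), Condition 2.1 holds with a polynomially bounded $L$.

Let $x^\circ\ge0$ have all $a_v(0)=1$, all other auxiliary coordinates zero, and $t_i=0$ on the main coordinates. It satisfies (13), so $x^\circ\in S$.

*Approximate solutions nearly satisfy (13).* Let $x$ be an $\varepsilon$-solution, and put $\varrho=\|Bh(x)-d\|$. Since $x\ge0$, the three groups in (13) successively bound $a$, $b$ and $t$. Thus there is a polynomially bounded integer $P$, independent of $x$, with $\|B\|\le P$ and $\|h(x)-h(x^\circ)\|\le P(1+\varrho)$. By (9),
$$\varrho^2=(h(x)-h(x^\circ))^Tf(x)\le2KP\varepsilon(1+\varrho).$$
Put $\varrho_0=\eta^2/(R+1)$ and $\varepsilon=\varrho_0^2/(4KP)$. Then $\varrho\le\varrho_0$.

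For an exact solution the same argument gives $\varrho=0$. Its auxiliary coordinates then lie in $[0,1]$, and each main $t_i$ is a convex combination of points of $h_\ell([0,1])$. Hence $S\subseteq[0,1]^n$.

*Yes-instances.* Let $a_v$ and $b_u$ be the indicator vectors of a labeling that satisfies all edges. Give a main coordinate of type $(uv,\ell,\omega)$ the value $\zeta_\ell(\omega_j)$, where $j$ is the label of $v$. The resulting point $z$ satisfies (13). Its main coordinates have empirical law $\frac1k\sum_\ell\nu_\ell$. Therefore $W(\nu_z,\nu)\le2\eta\le\delta$.

*No-instances.* Let $x$ be an $\varepsilon$-solution. Each equation in (13) holds within $\varrho_0$. It follows that
$$\sum_ja_v(j)\le2,\qquad\sum_jb_u(j)\le2,\qquad b_u(p_{uv}(j))\ge a_v(j)-\varrho_0\quad(j\ge1).$$
Label the vertices independently at random, so that $v$ receives the label $j\ge1$ with probability at least $a_v(j)/2$, and $u$ receives $j$ with probability at least $b_u(j)/2$. The edge $uv$ is satisfied with probability at least
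$$\frac14\Big(\sum_{j\ge1}a_v(j)^2-2\varrho_0\Big).$$
Consequently, the average of $\sum_{j\ge1}a_v(j)^2$ over the edges is at most $4\eta^2+2\varrho_0\le5\eta^2$.

For a uniformly random $\omega$, the numbers $h_\ell(\zeta_\ell(\omega_j))$, $1\le j\le R$, are independent, have mean zero, and are bounded by $K$. So the average of $|t_i|$ over the main coordinates is at most $\sqrt5K\eta+\varrho_0\le4K\eta$. By (12) and $h_\ell'\ge1$, the average of $|x_i-\xi_\ell|$ over these coordinates is at most $5K\eta$. The auxiliary coordinates lie in $[0,2]$. With (11), we obtain
$$W(\nu_x,\lambda)\le5K\eta+\eta+2\eta\le\delta .\qquad\Box$$

**Corollary 4.1.** *Unless P = NP, neither of the following tasks can be performed in polynomial time for all mappings satisfying Condition 2.1 with $\emptyset\ne S\subseteq[0,1]^n$.*

*(i) For a fixed 1-Lipschitz $J$, law $\nu\in\mathcal P$ and $\delta>0$: given that some $z\in S$ has $W(\nu_z,\nu)\le\delta$, find an $\varepsilon$-solution $x\in[0,1]^n$ with $J(\nu_x)\le J_\kappa(\nu)-\delta$.*

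*(ii) For fixed $q\ge1$ and $0<\rho<\rho_q$: find an $\varepsilon$-solution with $\|x\|_q\le\rho\min_{z\in S}\|z\|_q+\varepsilon$.*

*Proof.* (i) Choose $\lambda\preceq\nu$ with $J(\lambda)>J_\kappa(\nu)-\delta/4$, and apply Theorem 4.2 with $\delta/4$. A yes-instance satisfies the promise. For a no-instance, every $\varepsilon$-solution in the cube has $J(\nu_x)>J_\kappa(\nu)-\delta/2$. We can distinguish the two cases by running the supposed algorithm up to its time bound and checking its output.

(ii) Take $\nu$ and $\xi$ from Lemma 3.1(v). The point mass $\lambda$ at $\xi$ satisfies $\lambda\preceq\nu$. Apply Theorem 4.2, whose tolerance satisfies $\varepsilon\le\delta$. A yes-instance has a solution with $\|z\|_q^q\le n(\mathbb EZ^q+q\delta)$. For a no-instance, every $\varepsilon$-solution satisfies
$$n^{-1/q}\|x\|_q\ge e^Tx/n\ge\xi-\delta.$$
For small $\delta$, the supposed algorithm distinguishes the two cases. □

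Part (i) matches Theorem 3.2 at every law $\nu$, and part (ii) matches Corollary 3.1(ii). Taking $q=1$ and $A=\{a\in[0,1]^n:e^Ta\le t\}$ shows that the bound $x\le Ka$ in Corollary 3.1(i) cannot be improved either, unless P = NP.

## 5. Criteria without symmetry

In this section we count only evaluations of $f$ and $\nabla f$. Let $A\subseteq[0,1]^n$ be any nonempty set, for example a level set of the criterion. We ask what an algorithm can find when it is promised that $A$ contains a solution.

**Definition 5.1.** *A point $x\in[0,1]^n$ belongs to $H(A,Q,\delta)$ if there are a finitely supported random vector $Z\in A$ and hinges $h_i$ at $x_i$ such that $h(Z)=(h_i(Z_i))_i$ satisfies*
$$\Pr\big(w^Th(Z)>\delta\sqrt n\big)\le1/Q\quad\text{for every unit vector }w .$$

The set $H(A,Q,\delta)$ contains $A$ and does not depend on $f$.

**Theorem 5.1.** *Let $0<\delta\le1$ and $Q\ge3K/\delta$.*

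*(i) There is a deterministic algorithm that returns an $\varepsilon$-solution in $H(A,Q,\delta)$ for every $f$ satisfying Condition 2.1 with $S\cap A\ne\emptyset$. It uses at most $Q^{9K^2/\delta^2}\,\mathrm{poly}(n,L,1/\varepsilon)$ evaluations.*

*(ii) Let $n\ge4K^2/\delta^4$, $\varepsilon\le1/(K+1)$ and $x^\circ\in H(A,Q,\delta)$. For every randomized algorithm using at most $Q/3-1$ evaluations, there is a mapping $f$ satisfying Condition 2.1, with $L=3K^2n$ and $S\cap A\neq\emptyset$, such that the following holds with probability at least $2/3$: the output is not an $\varepsilon$-solution, or it lies within distance $4\delta\sqrt n$ of $x^\circ$.*

*Proof.* (i) Let $\gamma$ be as in Lemma 3.2. Choose a finite set $A'\subseteq A$ that is $\gamma/(2Kn)$-dense in $A$ in the maximum norm, with $\log|A'|\le n\log\lceil2Kn/\gamma\rceil$. Some $z'\in A'$ is this close to a point of $S\cap A$. We maintain a set $C\subseteq A'$ containing $z'$, starting from $C=A'$.

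Let $\Psi(z)\in(L^2[0,1])^n$ have as its $i$th component $n^{-1/2}$ times the indicator of $[0,z_i]$. Then $\|\Psi(z)\|\le1$. Put $\eta=\delta/(3K)$.

Each round starts with $B=C$ and the center $o=0$. Suppose there is a unit vector $v$ such that more than a fraction $1/Q$ of the points $z\in B$ satisfy $\langle v,\Psi(z)-o\rangle>\eta$. Then replace $B$ by the set of these points, replace $o$ by $o+\eta v$, and repeat. For each retained point, a replacement decreases $\|\Psi(z)-o\|^2$ by at least $\eta^2$. So there are at most $\eta^{-2}$ replacements, and at the end $|B|\ge Q^{-1/\eta^2}|C|$.

Let $Z$ be uniform on the final set $B$. For every unit $v$ we have $\mathbb E\langle v,\Psi(Z)-o\rangle\le\eta+1/Q\le2\eta$. Hence $\|\mathbb E\Psi(Z)-o\|\le2\eta$, and
$$\Pr\big(\langle v,\Psi(Z)-\mathbb E\Psi(Z)\rangle>3\eta\big)\le1/Q. \tag{14}$$
Apply Lemma 3.2 to the marginals of $Z$.

In case (a) we obtain an $\varepsilon$-solution $x$. By Lemma 3.1(ii), there are hinges $h_i$ at $x_i$ with $\mathbb Eh(Z)=0$. For a unit vector $w\in R^n$, the element $v=(w_ih_i')_i$ has norm at most $K$, and
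$$w^Th(Z)=\sqrt n\,\langle v,\Psi(Z)-\mathbb E\Psi(Z)\rangle .$$
By (14), $x\in H(A,Q,\delta)$, and we stop.

In case (b), put $c(z)=\sum_ic_i(z_i)$, and delete from $C$ all points with $c(z)<\mathbb Ec(Z)+\gamma/2$. By (7), the point $z'$ is not deleted. Let $s$ be the fraction of $B$ that is deleted. Since $c$ varies by at most $Kn$ on the cube, $0\ge(1-s)\gamma/2-sKn$. Thus $s\ge\gamma/(3Kn)$.

As $C$ never becomes empty, the number of rounds is at most $1+3Kn\gamma^{-1}Q^{1/\eta^2}\log|A'|$. This proves (i).

(ii) Take $Z$ and the hinges from Definition 5.1 for $x^\circ$. Smooth the hinges as in (10) with $\eta=1/(Kn)$, and denote the resulting mapping by $h$. Put $D=\delta\sqrt n$, so that $D\ge2K/\delta\ge2$. We have $h(x^\circ)=0$ and $\|h(Z)\|\le K\sqrt n$. For each fixed $t\in R^n$, the inequality
$$t^Th(Z)\le(D+1)\|t\| \tag{15}$$
fails with probability at most $1/Q$.

Let $C_0$ be the ball of radius $3D$ about the origin. For a value $z$ of $Z$, let $C_z$ be the convex hull of $C_0$ and the unit ball about $h(z)$. For either kind of set $C$, let $g_C(t)$ be the average of $t'-\mathrm{proj}_C(t')$ over the unit ball about $t$.

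The mapping $g_C$ is monotone and 1-Lipschitz, and $g_C(0)=0$. Its Jacobian is $2n$-Lipschitz, because two unit balls with centers at distance $s$ have a symmetric difference of relative volume at most $2ns$. Hence $f^\circ=g_{C_0}\circ h$ and $f^z=g_{C_z}\circ h$ satisfy Condition 2.1 with $L=3K^2n$. Also $f^z(z)=0$, so $f^z$ has a solution in $A$.

We claim that $g_{C_Z}=g_{C_0}$ near every $t$ satisfying (15). It suffices to show that the two projections agree at each $t'$ with $\|t'-t\|\le2$. This is clear if $\|t'\|\le3D$. Otherwise,
$$\frac{t'^Th(Z)}{\|t'\|}+1\le(D+1)\Big(1+\frac2{3D}\Big)+\frac{2K\sqrt n}{3D}+1\le2D+\frac D3+\frac D2<3D .$$
So $C_Z$ lies in the half-space that supports $C_0$ at $3Dt'/\|t'\|$, and both projections equal this point. This proves the claim.

Fix the random choices of the algorithm, and run it on $f^\circ$. Its queries and its output form at most $Q/3$ points. With probability at least $2/3$ over $Z$, their images under $h$ all satisfy (15). In that event the run on $f^Z$ is identical, and $f^Z(x)=f^\circ(x)$ at the output $x$. By averaging, there is a value $z$ for which this event has probability at least $2/3$ over the choices of the algorithm.

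Suppose that, in this event, $x$ is an $\varepsilon$-solution for $f^z$. Then it is one for $f^\circ$. Put $t=h(x)$. The vector $g_{C_0}(t)$ is within distance 1 of $t-\mathrm{proj}_{C_0}(t)$, and its norm is at most $\|t\|$. By (9),
$$\|t\|(\|t\|-3D-1)\le t^Tf^\circ(x)\le\varepsilon(1+K)\|t\|\le\|t\| .$$
Therefore $\|x-x^\circ\|\le\|t\|\le3D+2\le4D$. □

To read the theorem in terms of a criterion, let $F$ be any function with $|F(x)-F(x')|\le\|x-x'\|/\sqrt n$, and let $F^*$ be its supremum over $H(A,Q,\delta)$. Part (i) guarantees $F(x)\le F^*$, with a number of evaluations polynomial in $Q,n,L,1/\varepsilon$ for fixed $\delta$. Under the hypotheses of part (ii), no value below $F^*-4\delta$ can be guaranteed with $Q/3-1$ evaluations.

For norms we obtain a lower bound that needs no complexity assumption.

**Corollary 5.1.** *Fix $q\ge1$ and $0<\rho<\rho_q$, and let $\varepsilon=1/(K+1)$. Suppose that, for every $f$ satisfying Condition 2.1 with $L=3K^2n$ and $S_1\neq\emptyset$, a randomized algorithm returns with probability at least $1/2$ an $\varepsilon$-solution with*
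$$\|x\|_q\le\rho\min_{z\in S_1}\|z\|_q+\varepsilon .$$
*Then it uses $e^{\Omega(n)}$ evaluations in the worst case.*

*Proof.* Take $\nu$ and $\xi$ from Lemma 3.1(v), and let $M$ be the $q$th moment of $\nu$. Fix $\delta\in(0,1]$ with $\xi-4\delta>\rho(M+\delta)^{1/q}$. Put
$$A=\{z\in[0,1]^n:\ \|z\|_q^q\le n(M+\delta)\}.$$
Let $Z$ have independent coordinates of law $\nu$. In each coordinate use a hinge at $\xi$ with mean zero. Hoeffding's inequality [10] gives
$$\Pr(w^Th(Z)>\delta\sqrt n)\le\exp(-2\delta^2n/K^2)$$
for every unit vector $w$. For large $n$ we have $\Pr(Z\in A)\ge1/2$. Conditioning on this event shows that $\xi e\in H(A,Q,\delta)$ with $Q=\frac12\exp(2\delta^2n/K^2)$.

Every point within distance $4\delta\sqrt n$ of $\xi e$ has $q$-norm at least $n^{1/q}(\xi-4\delta)$. For large $n$, such a point violates the required bound whenever $S$ meets $A$. By Theorem 5.1(ii), the algorithm needs more than $Q/3-1$ evaluations. □

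## 6. Final remarks

For smooth nonlinear problems, the constant $\kappa$ determines how well a solution can be selected in polynomial time. The best factor is $1+\kappa$ for the 1-norm and $(2+\kappa)/(2\sqrt{1+\kappa})$ for the 2-norm. For a Lipschitz function of the empirical distribution, the best guarantee is the envelope $J_\kappa$. Regularized central paths with separable regularizers attain all of these bounds. The obstruction is a nonlinear effect: the NP-hard instances differ from monotone affine problems only by one smoothed change of slope in each main variable.

The outputs have small residual, but without an error bound they need not be close to $S$. The lower bounds allow the same freedom. Our running times are polynomial in $1/\varepsilon$ rather than in $\log(1/\varepsilon)$, and we have not tried to reduce their exponents or to test the algorithms numerically.
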